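\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{range}}
\newcommand{\Phat}{\hat P}
\newcommand{\Dhat}{\hat D}
\newcommand{\Nbar}{\bar N}
\newcommand{\tw}{\tilde w}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\title{Correlated-PCA: Optimal Subspace Error\\ and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated-PCA asks for the $r$-dimensional principal subspace of $\alpha$ data vectors, each corrupted by an unknown linear function of itself. Let $q$ be the relative noise level, $b$ the factor by which time averaging reduces the noise power, and $f$ the condition number of the data covariance. The best earlier bound on the subspace error, for bounded data in $\R^n$, is of order $qf\sqrt b+qf\sqrt{r\log n/\alpha}$. We show that, for sub-Gaussian data in high dimension, the optimal error is
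\[
\min\big\{1,\ q\sqrt b+q^2bf+q\sqrt{fr/\alpha}\big\}
\]
up to constants. We prove the lower bound for all estimators, and we attain it with a semidefinite program followed by one power iteration. For bounded data, plain eigenvalue decomposition (EVD) attains the same rate up to a logarithm in the last term. This improves both terms of the earlier bound by a factor $f$. It needs no clustering of the eigenvalues, and the sample complexity does not grow with $n$.
\end{abstract}

\section{Introduction}

Principal Components Analysis (PCA) estimates a low dimensional subspace from noisy observations. The usual method, {\em simple EVD}, returns the leading eigenvectors of the empirical covariance matrix. Most of its theory concerns noise that is uncorrelated with the data. Missing entries, signal leakage and the residual errors of subspace tracking algorithms do not fit that description, because there the noise is a linear function of the data. Vaswani and Guo \cite{VG} named this problem {\em correlated-PCA} and gave the first guarantee for it. Their bound deteriorates quickly with the condition number $f$. They therefore also proposed cluster-EVD, which has a better guarantee when the eigenvalues form well separated groups.

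Vaswani and Narayanamurthy \cite{VN1,VN2,NV} later reduced the sample complexity of simple EVD from quadratic to linear in the rank. As far as we know, theirs are the strongest results for this model. They still need a number of samples proportional to $f^2\log n$ for bounded data, and to $f^2n$ for Gaussian data. It is observed in \cite{VN1} that experiments do not show the factor $f^2$. The only lower bound in these works is that $r$ samples are needed to span $r$ dimensions.

{\bf Contributions. }
(1) Under the model of \cite{VG}, we improve both the bias term and the sampling term in the error bound of \cite{VN1,VN2,NV} by a factor $f$, and we remove the dependence on $n$ (Theorems \ref{thm:B} and \ref{thm:S}).
(2) Simple EVD provably loses a logarithm on some instances. We introduce {\em screened-EVD}, which loses none for sub-Gaussian data (Theorem \ref{thm:screen}).
(3) We prove a lower bound for all estimators that matches every term of this guarantee (Theorem \ref{thm:lower}).

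Several ideas come from other settings. Cai and Zhang \cite{CZ} showed that noise orthogonal to the row space of the signal affects its column space only at second order. Relative perturbation theory \cite{Li} shows that a fixed multiplicative perturbation is not amplified by the condition number. Our Lemma \ref{lem:det} is an elementary combination of these two principles. Our concentration bound, Lemma \ref{lem:prod}, adapts the variational method of \cite{CG,Zh}; see \cite{CS} for cross-covariances of identically distributed samples. PCA in heteroskedastic noise that is uncorrelated with the signal is studied in \cite{ZCW,DFHT,ZC}.

{\bf Notation. }
A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$-th coordinate vector. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. A {\em basis matrix} has orthonormal columns. The subspace error is
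\[
\SE(\Phat,P):=\|(I-\Phat\Phat')P\|.
\]
On subspaces of equal dimension it is the sine of the largest principal angle, and it is a metric. The letters $C,c$ denote positive constants that depend at most on the constant $K$ defined below.

\subsection{Correlated-PCA: Problem Definition}

For $t=1,\dots,\alpha$ we observe
\begin{equation}\label{model}
y_t=\ell_t+w_t,\qquad \ell_t=Pa_t,\qquad w_t=M_t\ell_t .
\end{equation}
The $n\times r$ basis matrix $P$ and the matrices $M_t$ are deterministic and unknown. We want to estimate $\Span(P)$.

\begin{assu}\label{as:data}
The $a_t$ are independent, with mean zero and a common covariance matrix $\Lambda\succ0$. Put $\lambda^-:=\lambda_{\min}(\Lambda)$, $f:=\lambda_{\max}(\Lambda)/\lambda^-$ and $z_t:=\Lambda^{-1/2}a_t$. One of the following holds.
\begin{itemize}
\item[(B)] Bounded data: $\|z_t\|^2\le\eta r$ for all $t$.
\item[(S)] Sub-Gaussian data: $\E\exp((v'z_t)^2/K^2)\le2$ for all $t$ and all unit vectors $v$.
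\end{itemize}
\end{assu}
Necessarily $\eta,K\ge1$. The entrywise bound $(z_t)_j^2\le\eta$ assumed in \cite{VG} implies (B). As in \cite{VG}, the $a_t$ need not be identically distributed.

\begin{assu}\label{as:noise}
For some $q>0$ and $0<b\le1$, the matrices $N_t:=M_tP$ satisfy
\[
\max_t\|N_t\|\le q,\qquad \Big\|\frac1\alpha\sum_tN_tN_t'\Big\|\le bq^2 .
\]
\end{assu}
The papers \cite{VG,VN1,VN2,NV} assume a factorization $M_t=M_{2,t}M_{1,t}$ with $\|M_{1,t}P\|\le q$, $\|M_{2,t}\|\le1$ and $\|\frac1\alpha\sum_tM_{2,t}M_{2,t}'\|\le b$. In \cite{VG}, $b$ is written $\beta/\alpha$, and positive semi-definite matrices $A_t$ are inserted in the sum; this changes nothing, as $A_t\preceq\|A_t\|I$. Such a factorization implies Assumption \ref{as:noise}, because $N_tN_t'\preceq q^2M_{2,t}M_{2,t}'$. For the converse, take $M_{1,t}=qP'$ and $M_{2,t}=N_t/q$. So the noise model is the same, except that we put no upper limit on $q$.

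All of our results are stated in terms of
\begin{equation}\label{rate}
\Err(m):=q\sqrt b+q^2bf+q\sqrt{\frac{fm}{\alpha}} .
\end{equation}
For a failure probability $\delta\in(0,1)$ we also write
\[
d:=\min(n,r/b),\qquad L:=\log(15d/\delta),\qquad m_\delta:=r+\log(10/\delta).
\]

\subsection{Examples}\label{sec:ex}

Two examples from \cite{VG} have sparse noise. Let $I_{\T}$ consist of the columns of the identity indexed by $\T$. In {\em PCA with sparse data-dependent corruptions (PCA-SDDC)}, $w_t=I_{\T_t}M_{s,t}\ell_t$. {\em PCA-missing}, where the entries in $\T_t$ are replaced by zeros, is the case $M_{s,t}=-I_{\T_t}'$. The matrix $\sum_tI_{\T_t}I_{\T_t}'$ is diagonal and counts how often each entry is corrupted. Hence, as noted in \cite{VN1}, Assumption \ref{as:noise} holds with
\begin{equation}\label{sparse}
q=\max_t\|M_{s,t}P\|,\qquad b=\max_i\frac{|\{t:i\in\T_t\}|}{\alpha}.
\end{equation}

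\section{Simple EVD}

In this section $\Phat$ consists of the top $r$ eigenvectors of $\Dhat:=\frac1\alpha\sum_ty_ty_t'$.

\begin{theorem}[simple EVD, bounded data]\label{thm:B}
Let Assumptions \ref{as:data}(B) and \ref{as:noise} hold, and let $\alpha\ge8\eta r\log(15r/\delta)$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item The subspace error satisfies
\[
\SE(\Phat,P)\le20\,\Err(\eta rL)=20\left(q\sqrt b+q^2bf+q\sqrt{\frac{\eta frL}{\alpha}}\right).
\]
\item If also $\alpha\ge5000\,\eta r\log(15r/\delta)$ and $\Err(\eta rL)\le1/800$, then exactly $r$ eigenvalues of $\Dhat$ exceed any given threshold in $[0.01\lambda^-,0.95\lambda^-]$.
\end{enumerate}
\end{theorem}

The second part covers the thresholded form of EVD used in \cite{VG}, which is not told $r$.

\begin{theorem}[simple EVD, sub-Gaussian data]\label{thm:S}
Let Assumptions \ref{as:data}(S) and \ref{as:noise} hold, and let $\alpha\ge Cm_\delta$. With probability at least $1-\delta$,
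\[
\SE(\Phat,P)\le C\left(\Err(m_\delta)+\frac{q^2frL}{\alpha}\right).
\]
\end{theorem}

{\em Proof: } Both theorems are proved in the Supplementary Material, Section \ref{sec:pfEVD}.

The reason for the gain is visible in expectation. With $\Nbar:=\frac1\alpha\sum_tN_t$,
\[
\E\Dhat=(P+\Nbar)\Lambda(P+\Nbar)'+\frac1\alpha\sum_t(N_t-\Nbar)\Lambda(N_t-\Nbar)' .
\]
Earlier proofs treat the data-noise correlation $\Nbar\Lambda P'$ as an additive perturbation, which costs $qf\sqrt b$. The display shows that this correlation only replaces $P$ by $P+\Nbar$. That tilts the subspace by at most $\|\Nbar\|\le q\sqrt b$, whatever $\Lambda$ is. The remaining term is quadratic in the noise and costs $q^2bf$.

{\bf Application to PCA-missing and PCA-SDDC. }
Subspace tracking algorithms need each PCA step to return an error that is a fixed fraction of $q$ \cite{NV}. Theorem \ref{thm:B} gives the following at once.

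\begin{corollary}\label{cor:sparse}
In either example of Section \ref{sec:ex}, let Assumption \ref{as:data}(B) hold and define $q,b$ by \eqref{sparse}. If $b\le c\min(1,1/(qf))$ and $\alpha\ge C\eta frL$, then $\SE(\Phat,P)\le q/2$ with probability at least $1-\delta$.
\end{corollary}
The corresponding conditions in \cite{NV} are $b\le c/f^2$ and $\alpha\ge Cf^2r\log n$.

\section{Screened-EVD}

The last term of Theorem \ref{thm:S} is at most $\Err(r)$ if $\alpha\ge rL/b$ or if $\Err(r)\le1/L$. In general it cannot be dropped, so attaining $\Err(r)$ everywhere takes a different estimator.

\subsection{An instance on which simple EVD fails}

Take $r=2$, $n=\alpha+2$, $P=[e_1,e_2]$, and Gaussian $a_t$ with $\Lambda=\diag(f,1)$. Let $N_t=[qe_{t+2},0]$, so that $b=1/\alpha$. Choose $q=1/2$ and $f=\alpha/\sqrt{\log\alpha}$. Then $\Err(m)\to0$ as $\alpha\to\infty$, for any fixed $m$.

Let $X=\sum_t(z_t)_1^2$, and let $x=\max_t(z_t)_1^2$ be attained at $t_*$. The submatrix of $\Dhat$ on the coordinates $1$ and $t_*+2$ is
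\[
\frac f\alpha\begin{pmatrix}X&qx\\qx&q^2x\end{pmatrix}.
\]
Its smaller eigenvalue is at least its determinant divided by its trace. Since $X/\alpha\to1$ and $x/\log\alpha\to2$ in probability, interlacing gives $\lambda_2(\Dhat)\to\infty$. But $e_2'\Dhat e_2\to1$, so $\|\Phat'e_2\|^2\le e_2'\Dhat e_2/\lambda_2(\Dhat)\to0$. Thus $\SE(\Phat,P)\to1$ in probability.

\subsection{Screened-EVD algorithm}

The failure above is caused by a few samples with unusually large noise. Algorithm \ref{alg} uses half of the data to find a $2r$-dimensional subspace that roughly contains $\Span(P)$. Each sample has its own slack variable in this step, so a few large ones cost little. One power iteration on the other half then supplies the accuracy. The only input besides the data is $r$.

The program \eqref{sdp} combines two known devices. One is the Fantope relaxation of rank-$r$ projections \cite{VCLR}. The other is a diagonal majorant of small trace, as in Pietsch factorization \cite{T09}. Minimum trace factor analysis \cite{LS} uses a related diagonal correction, indexed by coordinates instead of samples.

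\begin{algorithm}[t]
\caption{Screened-EVD}\label{alg}
Let $Y_1$ have columns $y_t$, $t\le\lfloor\alpha/2\rfloor$. Let $Y_2$ have the other $y_t$ as columns.
\begin{enumerate}
\item Over vectors $x$ and symmetric $n\times n$ matrices $Q$, solve
\begin{equation}\label{sdp}
\min\sum_tx_t\quad\text{subject to}\quad Y_1'(I-Q)Y_1\preceq\diag(x),\quad0\preceq Q\preceq I,\quad\tr Q=r .
\end{equation}
Any feasible point within a factor two of the minimum will do.
\item Let $U$ consist of the top $\min(2r,n)$ eigenvectors of $Q$.
\item Output $\Phat$, the top $r$ left singular vectors of $Y_2Y_2'U$.
\end{enumerate}
\end{algorithm}

\subsection{Main result}

\begin{theorem}[screened-EVD]\label{thm:screen}
Let Assumptions \ref{as:data}(S) and \ref{as:noise} hold, and let $\alpha\ge Cm_\delta$. With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies
\[
\SE(\Phat,P)\le C\left(q\sqrt b+q^2bf+q\sqrt{\frac{f\,(r+\log(10/\delta))}{\alpha}}\right).
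\]
\end{theorem}

\begin{theorem}[lower bound]\label{thm:lower}
Let $r\ge3$, $f\ge1$, $q>0$, $1/\alpha\le b\le1$ and $n\ge r+r/b+\log\alpha$. Consider any estimator, possibly randomized, that returns an $n\times r$ basis matrix $\Phat$. There is an instance of \eqref{model} for which
\begin{enumerate}
\item Assumption \ref{as:noise} holds, and Assumption \ref{as:data} holds with $\Lambda=\diag(f,\dots,f,1)$;
\item $(z_t)_j^2\le2$ for all $t,j$, and (S) holds with $K=4$;
\item with probability at least $1/2$, $\SE(\Phat,P)\ge c\min\{1,\Err(r)\}$.
\end{enumerate}
\end{theorem}

{\em Proof: } See Sections \ref{sec:pfscreen} and \ref{sec:pflower} of the Supplementary Material.

The hard instances are both entrywise bounded and sub-Gaussian, so the lower bound applies to the model of \cite{VG} as well. The condition $b\ge1/\alpha$ is a normalization. If $b<1/\alpha$, then Assumption \ref{as:noise} is equivalent to the same assumption with $(q\sqrt{b\alpha},1/\alpha)$ in place of $(q,b)$. Together the two theorems give the minimax rate.

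\begin{corollary}\label{cor:minimax}
Let the parameters be as in Theorem \ref{thm:lower}, with $\alpha\ge Cr$ and $K\ge4$. The smallest error that an estimator can guarantee with probability $0.9$, over all instances satisfying Assumptions \ref{as:data}(S) and \ref{as:noise}, lies between constant multiples of
\[
\min\Big\{1,\ q\sqrt b+q^2bf+q\sqrt{fr/\alpha}\Big\}.
\]
\end{corollary}

\section{Discussion}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Must be $O(\epsilon)$ & Samples\\
\midrule
Simple EVD \cite{VG} & $qf\sqrt b$ & $f^2r^2\log n/\epsilon^2$\\
Cluster-EVD \cite{VG} & $qg\sqrt b+q^2bf$ & at least $(g^2+q^2fg)r^2\log n/\epsilon^2$\\
Simple EVD, bounded \cite{VN1,VN2} & $qf\sqrt b$ & $q^2f^2r\log n/\epsilon^2+f^2(r+\log n)$\\
Simple EVD, sub-Gaussian \cite{VN2} & $qf\sqrt b$ & $f^2n/\epsilon^2$\\
\midrule
Theorem \ref{thm:B}, bounded & $q\sqrt b+q^2bf$ & $q^2frL/\epsilon^2+r\log(2r/\delta)$\\
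Theorem \ref{thm:screen}, sub-Gaussian & $q\sqrt b+q^2bf$ & $(q^2f/\epsilon^2+1)(r+\log(1/\delta))$\\
Theorem \ref{thm:lower}, necessary & $q\sqrt b+q^2bf$ & $q^2fr/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Conditions for a small subspace error $\epsilon$, omitting constants and $\eta,K$. The first three rows have $\delta=O(n^{-10})$. Cluster-EVD also needs separated eigenvalue clusters, each with condition number at most $g$.}\label{tab}
\end{table}

{\bf Comparison with earlier results for simple EVD. }
Table \ref{tab} lists the guarantees. The earlier error bound is informative only if $qf\sqrt b\le1$. In that case $q^2bf\le q\sqrt b$, so the bound of Theorem \ref{thm:B} is smaller by a factor of order at least $f$. Our bound also stays informative until $q\sqrt b$ reaches order $f^{-1/2}$, instead of $f^{-1}$. By Theorem \ref{thm:lower}, no method works beyond that point.

The term $f^2(r+\log n)$ in \cite{VN1,VN2} comes from a sub-Gaussian covariance estimate; in \cite{NV} it is $f^2r\log n$. Under (S), Theorem \ref{thm:S} reduces it to $r+\log(1/\delta)$. Under boundedness alone, order $r\log r$ samples are needed. Indeed, if $z_t$ is a random signed column of a Hadamard matrix, it takes that many samples to see every column. The weaker bound $\|a_t\|^2\le\mu r\lambda_{\max}(\Lambda)$ used in \cite{NV} gives (B) with $\eta=\mu f$. Under that hypothesis we recover their sampling term, and still gain a factor $f$ in the bias and in the minimum sample size. Those papers also allow an extra uncorrelated noise term, which we treat in Remark \ref{rem:v}.

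{\bf Comparison with cluster-EVD. }
A refinement of the cluster-EVD guarantee, with about $q^2fgr\log n/\epsilon^2$ samples per cluster, is announced in \cite{VN1}. Up to constants, Theorem \ref{thm:B} matches its most favorable case, $g=1$, for every spectrum and with simple EVD. By Theorem \ref{thm:lower}, even two perfect clusters allow no further gain beyond the logarithm.

{\bf Scope of the lower bound. }
Theorem \ref{thm:lower} concerns the whole class defined by Assumptions \ref{as:data} and \ref{as:noise}. Its instances do not have sparse noise, and the instance for the term $q^2bf$ lets the law of $a_t$ vary with $t$, with fixed covariance. Better rates may be possible under extra structure. For example, matrix completion can recover an incoherent subspace exactly.

\section{Conclusions and Future Work}

We determined the minimax subspace error of correlated-PCA up to constants for sub-Gaussian data. For bounded data we determined it up to a factor $\sqrt L$ in the sampling term, and simple EVD achieves this. Three questions remain. The first is the exact logarithm for bounded data that are not sub-Gaussian. The second is the optimal rate when $n$ is much smaller than $r/b$, where our upper bounds hold but our sampling lower bound does not apply. The third is a time-varying $\Lambda$, since our centering of the noise uses a common covariance.

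\clearpage
{\bf\Large Supplementary Material}

\section{Proof of Theorems \ref{thm:B} and \ref{thm:S}}\label{sec:pfEVD}

Rescale so that $\lambda^-=1$, and put $h:=q\sqrt f$. Then $\Err(m)=q\sqrt b+bh^2+h\sqrt{m/\alpha}$. Define
\[
B_t:=(N_t-\Nbar)\Lambda^{1/2},\qquad\tw_t:=B_tz_t,\qquad\text{so that}\qquad y_t=(P+\Nbar)\Lambda^{1/2}z_t+\tw_t .
\]
We have $\frac1\alpha\sum_tN_tN_t'=\Nbar\Nbar'+\frac1\alpha\sum_t(N_t-\Nbar)(N_t-\Nbar)'$. The left side has norm at most $bq^2$ and trace at most $q^2\min(r,bn)=bq^2d$. Therefore
\begin{equation}\label{Bt}
\begin{gathered}
\|\Nbar\|\le q\sqrt b,\qquad\sum_tB_t=0,\qquad\|B_t\|\le2h,\\
\Big\|\sum_tB_tB_t'\Big\|\le\alpha bh^2,\qquad\tr\sum_tB_tB_t'\le\alpha bh^2d\le\alpha h^2r .
\end{gathered}
\end{equation}
We will work with
\[
S:=\frac1\alpha\sum_tz_tz_t',\qquad G:=\frac1\alpha\sum_t\tw_tz_t',\qquad H:=\frac1\alpha\sum_t\tw_t\tw_t' .
\]
Because $\sum_tB_t=0$, we can also write $G=\frac1\alpha\sum_tB_t(z_tz_t'-I)$, a sum of centered terms.

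\subsection{A perturbation lemma}

\begin{lem}\label{lem:det}
Suppose $s:=\lambda_{\min}(S)>0$. Put $\phi:=q\sqrt b+\|G\|/s$ and $R:=H-GS^{-1}G'$. Then $0\preceq R\preceq H$. Let $U$ be a basis matrix with at least $r$ columns and with $\kappa:=\sigma_r(U'P)>\phi$. If $\Phat$ consists of the top $r$ left singular vectors of $\Dhat U$, then
\[
\SE(\Phat,P)\le\phi+\frac{2\|RU\|}{s(\kappa-\phi)} .
\]
Moreover, $\lambda_r(\Dhat)\ge s(1-\phi)^2$ and $\lambda_{r+1}(\Dhat)\le\|H\|$.
\end{lem}
Simple EVD is the case $U=I$, $\kappa=1$.

\begin{proof}
The matrix $R$ is the Schur complement of $S$ in the empirical second moment matrix of the vectors $(z_t,\tw_t)$. Hence $0\preceq R\preceq H$. Let $F:=\Nbar+GS^{-1}\Lambda^{-1/2}$, so that $\|F\|\le\phi$. Completing the square gives
\begin{equation}\label{square}
\Dhat=(P+F)\Lambda^{1/2}S\Lambda^{1/2}(P+F)'+R .
\end{equation}
The first term has rank $r$, and $\Lambda^{1/2}S\Lambda^{1/2}\succeq sI$. The two eigenvalue bounds follow from Weyl's inequality.

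By \eqref{square}, $\Dhat U=(P+F)T+RU$ with $T:=\Lambda^{1/2}S\Lambda^{1/2}(P+F)'U$. The matrix $T$ has $r$ rows and $\sigma_r(T)\ge s(\kappa-\phi)$. For $\Pi:=I-\Phat\Phat'$ we have $\|\Pi\Dhat U\|=\sigma_{r+1}(\Dhat U)\le\|RU\|$. So
\[
\|\Pi(P+F)\|\,\sigma_r(T)\le\|\Pi(P+F)T\|\le2\|RU\| .
\]
Finally, $\|\Pi P\|\le\|F\|+\|\Pi(P+F)\|$.
\end{proof}

\subsection{Concentration lemmas}

We use three results from \cite{T15}. In each, the $X_t$ are independent random matrices.
\begin{itemize}
\item[(T1)] If the $X_t$ are symmetric, then $\E\tr\exp(\sum_tX_t)\le\tr\exp(\sum_t\log\E e^{X_t})$.
\item[(T2)] (Chernoff.) If the $X_t$ are $r\times r$, $0\preceq X_t\preceq\rho I$ and $\sum_t\E X_t=\alpha I$, then for $0<x<1$ we have $\Pr(\lambda_{\min}(\sum_tX_t)\le(1-x)\alpha)\le re^{-x^2\alpha/(2\rho)}$.
\item[(T3)] (Bernstein with intrinsic dimension, Theorem 7.3.1.) Let $\E X_t=0$, $\|X_t\|\le\rho$, $\sum_t\E X_tX_t'\preceq V_1$ and $\sum_t\E X_t'X_t\preceq V_2$. Put $v=\max(\|V_1\|,\|V_2\|)$. For $x\ge\sqrt v+\rho/3$,
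\[
\Pr\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le4\,\frac{\tr V_1+\tr V_2}{v}\exp\Big(\frac{-x^2/2}{v+\rho x/3}\Big).
\]
\end{itemize}

The first lemma is a variant of the intrinsic dimension Chernoff bound of \cite{T15} that allows unbounded vectors.

\begin{lem}\label{lem:H}
Suppose $\E[e^{\|\tw_t\|^2/\rho}\,\tw_t\tw_t']\preceq\xi B_tB_t'$ for all $t$. Then, with probability at least $1-\delta/3$,
\[
\|H\|\le\xi bh^2+\rho L/\alpha .
\]
The hypothesis holds with $(\xi,\rho)=(3,4h^2\eta r)$ under (B), and with $(\xi,\rho)=(2K^2,8K^2h^2r)$ under (S).
\end{lem}

\begin{proof}
For any vector $w$ we have $\exp(ww'/\rho)\preceq I+\rho^{-1}e^{\|w\|^2/\rho}ww'$. Since $\log X\preceq X-I$, (T1) gives $\E\tr e^{\alpha H/\rho}\le\tr e^V$ with $V:=(\xi/\rho)\sum_tB_tB_t'$. By \eqref{Bt}, $\|V\|\le\mu:=\xi\alpha bh^2/\rho$ and $\tr V\le\mu d$. Convexity of the exponential on $[0,\mu]$ gives $\tr(e^V-I)\le d(e^\mu-1)$. By Markov's inequality, for $x\ge\mu$,
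\[
\Pr(\alpha\|H\|/\rho\ge x)\le d\,\frac{e^\mu-1}{e^x-1}\le de^{\mu-x}.
\]
Take $x=\mu+L$.

Under (B), $\|\tw_t\|^2\le4h^2\eta r$, and the hypothesis follows from $e\le3$. Under (S), Jensen's inequality over the $r$ coordinates gives $\E e^{2\|\tw_t\|^2/\rho}\le\E e^{\|z_t\|^2/(K^2r)}\le2$. Also, $e^x\ge1+x^2/2$ for $x\ge0$ gives
\begin{equation}\label{fourth}
\E(v'z_t)^4\le2K^4\|v\|^4 .
\end{equation}
By Cauchy--Schwarz, $\E[e^{\|\tw_t\|^2/\rho}(u'\tw_t)^2]\le2K^2\|B_t'u\|^2$ for every $u$.
\end{proof}

The next bound has no logarithm and does not depend on the number of rows $p$.

\begin{lem}\label{lem:prod}
Assume (S). Let $A_t\in\R^{p\times r}$ and $J_t\in\R^{r\times k}$ be deterministic with norm at most one, where $k\le2r$. Suppose $\|\sum_tJ_t'J_t\|\le\tau$ and $r\le m\le\tau$. With probability at least $1-e^{-m}$,
\[
\Big\|\sum_tA_t(z_tz_t'-I)J_t\Big\|\le C\sqrt{\tau m}.
\]
\end{lem}

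\begin{proof}
Fix a unit vector $v\in\R^k$. Put $X:=\sum_tA_t(z_tz_t'-I)J_tv$ and $j_t:=\|J_tv\|$. Then $j_t\le1$ and $\sum_tj_t^2\le\tau$. For $\theta\in\R^p$, the variable $\theta'X$ is a sum of independent centered products of two sub-Gaussian variables. The $t$-th term has sub-exponential norm at most $Cj_t\|A_t'\theta\|$. By the standard moment generating function bound \cite[Section 2.7]{Ver}, there are $c_1,C_1$ such that, for $\lambda>0$,
\begin{equation}\label{mgf}
\E e^{\lambda\theta'X}\le\exp\Big(C_1\lambda^2\sum_tj_t^2\|A_t'\theta\|^2\Big)\quad\text{if}\quad\lambda\max_tj_t\|A_t'\theta\|\le c_1 .
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^p$, and define the symmetric set
\[
\cK_0:=\Big\{g:\ \max_tj_t\|A_t'g\|\le4\sqrt\tau,\ \ \sum_tj_t^2\|A_t'g\|^2\le4\tau r\Big\}.
\]
Under $\gamma$ we have $\E\|A_t'g\|^2\le r$. So $j_t\|A_t'g\|$ has mean at most $\sqrt\tau$. Its variance is at most $j_t^2$, by the Gaussian Poincar\'e inequality. By Chebyshev's inequality, the first constraint fails with probability at most $\sum_tj_t^2/(9\tau)\le1/9$. By Markov's inequality, the second fails with probability at most $1/4$. Hence $\gamma(\cK_0)\ge1/2$.

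Let $\cK$ be the set of points within distance $\sqrt m$ of $\cK_0$. For $\theta\in\cK$, the triangle inequality gives $\max_tj_t\|A_t'\theta\|\le5\sqrt\tau$ and $\sum_tj_t^2\|A_t'\theta\|^2\le9\tau m$. Take $\lambda=c_1/(5\sqrt\tau)$. By \eqref{mgf}, Fubini's theorem and Markov's inequality, with probability at least $1-e^{-5m}$,
\[
\int_{\cK}e^{\lambda\theta'X}\,d\gamma(\theta)\le e^{Cm}.
\]
If $X\ne0$, put $\theta_0:=\sqrt m\,X/\|X\|$. Then $\theta_0+\cK_0\subset\cK$, so the integral is at least
\[
e^{\lambda\sqrt m\|X\|-m/2}\int_{\cK_0}e^{g'(\lambda X-\theta_0)}\,d\gamma(g)\ \ge\ \tfrac12\,e^{\lambda\sqrt m\|X\|-m/2}.
\]
The last step uses the symmetry of $\cK_0$ and $\cosh\ge1$. Comparing the two bounds gives $\|X\|\le C\sqrt{\tau m}$.

To finish, take a union bound over a $1/2$-net of unit vectors $v$, of size at most $5^k\le e^{4m}$. The operator norm is at most twice the maximum over the net.
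\end{proof}

Apply the lemma with $J_t=I$ and $\tau=\alpha$, once with $A_t=I$ and once with $A_t=B_t/(2h)$. Under (S), if $m\ge r$ and $\alpha\ge Cm$, then each of
\begin{equation}\label{SG}
\|S-I\|\le1/2,\qquad\|G\|\le Ch\sqrt{m/\alpha}
\end{equation}
holds with probability at least $1-e^{-m}$.

\subsection{Proof of Theorem \ref{thm:B}}

Put $L_0:=\log(15r/\delta)\le L$, $\Delta:=h\sqrt{\eta rL/\alpha}$ and $\Err:=\Err(\eta rL)=q\sqrt b+bh^2+\Delta$. By (T2), $s\ge1/2$ with probability at least $1-\delta/3$. Under the larger sample size of part 2, $s\ge0.98$ with the same probability.

Next apply (T3) to $X_t=B_t(z_tz_t'-I)$. We have $\|z_tz_t'-I\|\le\eta r$ and $\E(z_tz_t'-I)^2\preceq\eta rI$. So we may take
\[
\rho=2h\eta r,\qquad V_1=\eta r\sum_tB_tB_t',\qquad V_2=4h^2\eta r\alpha\,I_r .
\]
By \eqref{Bt}, $v=4h^2\eta r\alpha$ and $(\tr V_1+\tr V_2)/v\le5r/4$. At $x=\sqrt{2vL_0}+2\rho L_0/3$, the tail bound is at most $5re^{-L_0}=\delta/3$. Since $\alpha\ge8\eta rL_0$, we have $x\le4\alpha\Delta$. Together with Lemma \ref{lem:H}, this shows that with probability at least $1-\delta$ the bound on $s$ holds and
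\[
\|G\|\le4\Delta,\qquad\|H\|\le3bh^2+4\Delta^2 .
\]

Part 1 is trivial if $\Err>1/20$. Otherwise $\phi\le q\sqrt b+8\Delta\le0.4$, and Lemma \ref{lem:det} with $U=I$ gives
\[
\SE(\Phat,P)\le q\sqrt b+8\Delta+\tfrac{20}{3}(3bh^2+4\Delta^2)\le20\,\Err .
\]
In part 2, $\phi\le8\Err\le0.01$. So $\lambda_r(\Dhat)\ge0.98\cdot0.99^2>0.95$, while $\lambda_{r+1}(\Dhat)\le4\Err<0.01$. \qed

\subsection{Proof of Theorem \ref{thm:S}}

We may assume that $\Err(m_\delta)$ is below a small constant, since otherwise the claim is trivial. With probability at least $1-\delta$, both bounds in \eqref{SG} hold with $m=m_\delta$, and Lemma \ref{lem:H} gives $\|H\|\le C(bh^2+h^2rL/\alpha)$. Then $s\ge1/2$ and $\phi\le C\Err(m_\delta)\le1/2$. Apply Lemma \ref{lem:det} with $U=I$. \qed

\begin{remark}[additional uncorrelated noise]\label{rem:v}\rm
Under (B), suppose a term $v_t$ is added to $y_t$, as in \cite{VN2,NV}. Assume that the pairs $(a_t,v_t)$ are independent, $\E v_ta_t'=0$, $\|\E v_tv_t'\|\le g_v\lambda^-$ and $\|v_t\|^2\le r_vg_v\lambda^-$. Put $L_n:=\log(15n/\delta)$ and $\Delta_v:=\sqrt{g_v\max(r_v,\eta r)L_n/\alpha}$. If $\alpha\ge C\eta rL_n$, then with probability at least $1-2\delta$ simple EVD satisfies
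\[
\SE(\Phat,P)\le C\big(\Err(\eta rL)+g_v+\Delta_v\big).
\]
The new terms do not involve $f$. To prove this, note that Lemma \ref{lem:det} remains valid with $\tw_t+v_t$ in place of $\tw_t$. The matrices $v_tz_t'$ are centered, with norm at most $\sqrt{g_vr_v\eta r}$ and matrix variance at most $g_v\max(r_v,\eta r)$. The usual matrix Bernstein and Chernoff inequalities \cite{T15} give $\|\frac1\alpha\sum_tv_tz_t'\|\le C\Delta_v$ and $\|\frac1\alpha\sum_tv_tv_t'\|\le C(g_v+\Delta_v^2)$. So $\|G\|$ grows by at most $C\Delta_v$, and the new $H$ has norm at most $2\|H\|+C(g_v+\Delta_v^2)$. Conclude as for Theorem \ref{thm:B}.
\end{remark}

\section{Proof of Theorem \ref{thm:screen}}\label{sec:pfscreen}

\subsection{Overall idea}

We first show that $\sigma_r(U'P)\ge\sqrt3/2$. For this we measure the noise in the norm
\[
\|A\|_{\infty\to2}:=\max_{\varepsilon_t=\pm1}\|A\varepsilon\|=\max_{\|u\|=1}\|A'u\|_1 ,
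\]
which is insensitive to a few large columns. We then use Lemma \ref{lem:det} on the second half of the data. It involves $H$ only through $HU$. Since $U$ has at most $2r$ columns and is independent of that half, Lemma \ref{lem:prod} applies.

Each half has at least $\alpha/3$ samples, so it satisfies Assumption \ref{as:noise} with $\min(1,3b)$ in place of $b$. Passing to a half changes $\Err$ by a factor of at most three. When treating one half, we therefore reuse $\alpha$, $b$ and the notation of Section \ref{sec:pfEVD} for that half. Throughout, $m=m_\delta$.

We need Nesterov's $\pi/2$ theorem \cite{Nes}. Combined with semidefinite duality, it says that for $\Gamma\succeq0$,
\begin{equation}\label{nest}
\min\Big\{\sum_tx_t:\diag(x)\succeq\Gamma\Big\}=\max\{\tr(\Gamma X):X\succeq0,\ X_{tt}=1\ \forall t\}\le\frac\pi2\max_{\varepsilon_t=\pm1}\varepsilon'\Gamma\varepsilon .
\end{equation}

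\subsection{Main lemma}

\begin{lem}\label{lem:l1}
Assume (S) and $\alpha\ge Cm$. Let $W=[w_1,\dots,w_\alpha]$. With probability at least $1-3e^{-m}$,
\begin{enumerate}
\item $\|W\|_{\infty\to2}\le C\alpha h\sqrt{b+r/\alpha}$;
\item $\sum_t|v'z_t|\ge\alpha\|v\|/(4K^2)$ for all $v\in\R^r$.
\end{enumerate}
\end{lem}

\begin{proof}
{\em Item 1.} We use Gaussian linearization, as in \cite{HKZ}. Fix a sign vector $\varepsilon$. Put $X:=W\varepsilon$ and $V:=\sum_tN_t\Lambda N_t'$. Then $\|V\|\le\alpha bh^2$ and $\tr V\le\alpha rh^2$. By (S) and independence, there is $C_2$ with $\E e^{\theta'X}\le e^{C_2\theta'V\theta}$ for all $\theta$. Let $g$ be an independent standard Gaussian vector, and let $\lambda^2=1/(4C_2\alpha bh^2)$. Then
\[
\E e^{\lambda^2\|X\|^2/2}=\E e^{\lambda g'X}\le\det(I-2C_2\lambda^2V)^{-1/2}\le e^{2C_2\lambda^2\tr V}\le e^{r/(2b)} .
\]
We used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. By Markov's inequality, $\lambda^2\|X\|^2/2\le r/(2b)+2\alpha$ except with probability $e^{-2\alpha}$. A union bound over the $2^\alpha$ sign vectors gives $\|W\|_{\infty\to2}^2\le4C_2\alpha h^2(r+4b\alpha)$, except with probability $e^{-\alpha}\le e^{-m}$.

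{\em Item 2.} For a unit vector $v$, H\"older's inequality and \eqref{fourth} give $\E|v'z_t|\ge(\E(v'z_t)^4)^{-1/2}\ge1/(\sqrt2K^2)$. By Hoeffding's inequality for sub-Gaussian variables, $\frac1\alpha\sum_t|v'z_t|\ge1/(2K^2)$ except with probability $2e^{-c\alpha}$. Take a $1/(8K^2)$-net of the sphere of size at most $(24K^2)^r$. Since $\alpha\ge Cm$, the bound holds on the whole net except with probability $e^{-m}$. On the first event in \eqref{SG}, the map $v\mapsto\frac1\alpha\sum_t|v'z_t|$ has Lipschitz constant at most $\|S\|^{1/2}\le2$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}

As before, we may assume that $\Err(m)$ is below a small constant.

{\em First half.} Put $\omega:=\|W\|_{\infty\to2}$ and $Z:=[z_1,\dots,z_\alpha]$. We have $Y_1'(I-PP')Y_1=W'(I-PP')W\preceq W'W$. So, by \eqref{nest}, the minimum in \eqref{sdp} is at most $\pi\omega^2/2$. The point $(x,Q)$ found by the algorithm thus has $\sum_tx_t\le\pi\omega^2$.

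Let $\Psi:=I-UU'$. Since $\tr Q=r$, every eigenvalue of $Q$ after the first $2r$ is at most $1/2$. Hence $\Psi\preceq2(I-Q)$. For every sign vector $\varepsilon$,
\[
\|\Psi Y_1\varepsilon\|^2\le2\,\varepsilon'Y_1'(I-Q)Y_1\varepsilon\le2\sum_tx_t\le2\pi\omega^2 .
\]
As $Y_1=P\Lambda^{1/2}Z+W$, we get $\|\Psi P\Lambda^{1/2}Z\|_{\infty\to2}\le(\sqrt{2\pi}+1)\omega\le4\omega$. On the other hand, item 2 of Lemma \ref{lem:l1} and $\Lambda\succeq I$ give
\[
\|\Psi P\Lambda^{1/2}Z\|_{\infty\to2}\ge\frac{\alpha}{4K^2}\max_{\|u\|=1}\|\Lambda^{1/2}P'\Psi u\|\ge\frac{\alpha}{4K^2}\|\Psi P\| .
\]
By item 1, $\|\Psi P\|^2\le C(bh^2+h^2r/\alpha)\le C\Err(m)\le1/4$. Therefore $\kappa=\sigma_r(U'P)\ge\sqrt3/2$.

{\em Second half.} Condition on the first half, so that $U$ is fixed. By \eqref{SG}, $s\ge1/2$ and $\phi\le C\Err(m)\le1/4$. Next,
\[
(H-\E H)U=\frac1\alpha\sum_tB_t(z_tz_t'-I)B_t'U .
\]
By \eqref{Bt}, Lemma \ref{lem:prod} applies with $A_t=B_t/(2h)$, $J_t=B_t'U/(2h)$ and $\tau=\alpha b+m$. Since $\|\E H\|\le bh^2$ and $\sqrt{\tau m}\le\tau$, it gives $\|HU\|\le Ch^2(b+m/\alpha)$. Hence
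\[
\|RU\|\le\|HU\|+\|G\|^2/s\le Ch^2(b+m/\alpha)\le C\Err(m).
\]
Lemma \ref{lem:det} now gives $\SE(\Phat,P)\le C\Err(m)$. The total failure probability is at most $6e^{-m}\le\delta$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

We give one construction for each term of $\Err(r)$. The theorem follows by using the one for the largest term. In all three, $\Lambda=\diag(f,\dots,f,1)$, $M_t=N_tP'$ and
\[
P=P(p):=[e_1,\dots,e_{r-1},p],\qquad p\text{ a unit vector in }\operatorname{span}(e_r,\dots,e_n).
\]
Then $\SE(P(p),P(\tilde p))$ is the sine of the angle between $p$ and $\tilde p$. We may draw the instance at random. If an estimator fails with probability at least $1/2$ on a random admissible instance, then it does so on some fixed one.

In the first and third constructions $z_t$ has independent random signs as entries. In the second, three entries form a vector of norm at most $2$, and the others are independent signs. A sign vector $\varepsilon$ satisfies $\E e^{x(v'\varepsilon)^2}\le(1-2x)^{-1/2}$ for $\|v\|\le1$ and $0\le x<1/2$. So in every case $\E e^{(v'z_t)^2/16}\le e^{1/2}(3/4)^{-1/2}<2$, which is (S) with $K=4$.

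\subsection{The term $q\sqrt b$}

Let $\psi:=\min(1,q\sqrt b)$, $P_0:=P(e_r)$ and $P_1:=P(e_r\cos\psi+e_{r+1}\sin\psi)$. Then $\|P_1-P_0\|\le q\sqrt b$. The instances $(P,N_t)=(P_0,P_1-P_0)$ and $(P,N_t)=(P_1,0)$ are both admissible, and both give $y_t=P_1a_t$. By the triangle inequality, on one of them the error is at least $\frac12\sin\psi\ge0.4\,\psi$ with probability at least $1/2$.

\subsection{The term $q^2bf$}

The idea is to rotate the weakest signal coordinate together with the noise, as in the rotational ambiguity of factor analysis. The difficulty is that the noise must be a linear function of the strong coordinates, which are observed. A second, hidden rotation of two strong coordinates solves this.

Choose $\psi\in(0,\pi/4]$ with $\sin2\psi=\min(1,q^2bf)$, and $\theta\in(0,\pi/4]$ with $\tan^2\theta=\tan\psi$. For $\sigma\in\{-1,1\}$ put
\[
p_\sigma:=\cos\psi\,e_r+\sigma\sin\psi\,e_{r+1},\qquad u_\sigma:=-\sigma\cos\psi\tan\theta\,e_r+\sin\psi\cot\theta\,e_{r+1}.
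\]
Then $\|u_\sigma\|^2=2\sin\psi\cos\psi\le q^2bf$ and $\SE(P(p_1),P(p_{-1}))=\sin2\psi$.

An instance is specified by $\sigma$ and by angles $\varphi_1,\dots,\varphi_\alpha$. It has $P=P(p_\sigma)$ and
\[
N_t:=f^{-1/2}\,u_\sigma\,(\cos\varphi_t,\ \sin\varphi_t,\ 0,\dots,0).
\]
Since $\|N_t\|\le q\sqrt b$, Assumption \ref{as:noise} holds. To define $z=z_t$, draw independent signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$, afresh for each $t$, and set
\[
\begin{gathered}
z_r:=\varepsilon_1\cos\theta+\sigma\varepsilon_2\sin\theta,\qquad\zeta:=-\sigma\varepsilon_1\sin\theta+\varepsilon_2\cos\theta,\\
\begin{pmatrix}z_1\\z_2\end{pmatrix}:=\begin{pmatrix}\cos\varphi_t&-\sin\varphi_t\\\sin\varphi_t&\cos\varphi_t\end{pmatrix}\begin{pmatrix}\zeta\\\varepsilon_3z_r\end{pmatrix}.
\end{gathered}
\]
Here and in the rest of this subsection, subscripts on $z$ denote coordinates. Let $z_3,\dots,z_{r-1}$ be further independent signs. The vector $(\zeta,\varepsilon_3z_r,z_r)$ has mean zero and identity covariance. So $z$ does too, for every fixed $\varphi_t$. Also $z_1^2+z_2^2=\zeta^2+z_r^2=2$. Hence $z_j^2\le2$ for all $j$, and $\|(z_1,z_2,z_r)\|\le2$. The instance is admissible.

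We have $N_ta_t=u_\sigma\zeta$. Direct substitution gives
\[
y_t=\sqrt f\sum_{j<r}z_je_j+p_\sigma z_r+u_\sigma\zeta=\sqrt f\sum_{j<r}z_je_j+\frac{\cos\psi}{\cos\theta}\,\varepsilon_1e_r+\frac{\sin\psi}{\sin\theta}\,\varepsilon_2e_{r+1}.
\]
Now draw $\sigma$ and the $\varphi_t$ independently and uniformly. Given $\sigma$ and all the signs, $(z_1,z_2)$ is uniform on the circle of radius $\sqrt2$, independently for each $t$. So the observations are independent of $\sigma$. With probability at least $1/2$, the error is therefore at least $\frac12\min(1,q^2bf)$.

\subsection{The term $q\sqrt{fr/\alpha}$}

Put $\nu:=n-r$, so that $\nu\ge r/b\ge3$ and $\nu\ge\log\alpha$. Let $\tau:=q/(6\sqrt\nu)$. Draw the entries of each $N_t$ in rows $r,\dots,n$ and columns $1,\dots,r-1$ independently from $\mathcal N(0,\tau^2)$. Set all other entries to zero.

A $k_1\times k_2$ standard Gaussian matrix has norm above $\sqrt{k_1}+\sqrt{k_2}+x$ with probability at most $e^{-x^2/2}$, by Gordon's bound \cite[Section 7.3]{Ver} and Gaussian concentration. Take $x=3\sqrt\nu$. Except with probability $(\alpha+1)e^{-9\nu/2}<0.01$,
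\begin{align*}
\max_t\|N_t\|&\le\tau(\sqrt{\nu+1}+\sqrt r+3\sqrt\nu)\le q,\\
\|[N_1,\dots,N_\alpha]\|&\le\tau(\sqrt{\nu+1}+\sqrt{r\alpha}+3\sqrt\nu)\le q\sqrt{b\alpha}.
\end{align*}
The second line uses $b\alpha\ge1$ and $r\le b\nu$. On this event Assumption \ref{as:noise} holds.

By a volume comparison, the unit ball of $\operatorname{span}(e_{r+1},\dots,e_n)$ has a $1/8$-separated subset $\Omega$ with $|\Omega|\ge8^\nu$. For $\omega\in\Omega$ put
\[
p_\omega:=\sqrt{1-\theta^2\|\omega\|^2}\;e_r+\theta\omega,\qquad\theta:=\min\Big(\frac12,\ \frac q{12}\sqrt{\frac{f(r-1)}{\alpha}}\Big).
\]
These unit vectors have positive inner products and are $\theta/8$-separated. So the subspaces $\Span(P(p_\omega))$ are $\theta/(8\sqrt2)$-separated in $\SE$. Also $\|p_\omega-e_r\|^2\le2\theta^2$.

Draw $\omega$ uniformly, and reveal the sign vectors $z_t$ to the estimator. Given $\omega$ and the $z_t$, the $y_t$ are independent. Their first $r-1$ coordinates are determined by $z_t$. Their last $\nu+1$ coordinates are Gaussian, with mean $(z_t)_r\,p_\omega$ and covariance $\tau^2f(r-1)I$. The mutual information between $\omega$ and the data is at most the largest Kullback--Leibler divergence to the law obtained with $e_r$ in place of $p_\omega$. This is at most
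\[
\frac{\alpha\theta^2}{\tau^2f(r-1)}\le\frac\nu4 .
\]
By Fano's inequality, any guess of $\omega$ is wrong with probability at least $1-(\nu/4+\log2)/(\nu\log8)>0.75$. Hence $\SE(\Phat,P)\ge\theta/(16\sqrt2)$ with probability above $0.75$. After discarding the inadmissible draws of $(N_t)$, this probability is still above $1/2$. Since $\theta\ge c\min(1,q\sqrt{fr/\alpha})$, the proof is complete. \qed

\end{document}
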